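\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,framed,fullpage}

\newcommand{\mincov}{\mathsf{mincov}}
\newcommand{\maxcov}{\mathsf{maxcov}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\reach}{\mathsf{reach}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\f}{\varphi}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\begin{frontmatter}

\title{Gap-sensitive algorithms for interval scheduling\\ maximizing minimum coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given $n$ intervals and an integer $k$, we want to select intervals so that no point is covered more than $k$ times and the minimum coverage is as large as possible. M\"akinen et al.\ solved this problem in time $O(nk\log k)$ by a reduction to max-flows, which with the latest flow algorithms also gives expected time $n\log^{O(1)}n$. We show how to exploit the gap $g=\max\{1,k-\OPT\}$ between the coverage limit and the optimum. For sorted endpoints, on a word RAM, we give an exact Las Vegas algorithm with expected time $O\big(n\frac kg\log^2\frac{2k}{g}\log 2g\big)$. This is $O(n\log k)$ whenever $\OPT\le(1-\eps)k$ for a fixed $\eps>0$. In the same model we give a Monte Carlo $(1-\eps)$-approximation for all instances with expected time $O\big(\frac n\eps\log^2\frac2\eps\big)$, which is linear for fixed $\eps$. We also obtain the deterministic exact bounds $O(nk)$ and $O\big(n(k/g)^3\log^2n\log 2g\big)$.
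\end{abstract}

\begin{keyword}
Interval scheduling \sep read pruning \sep max-flows \sep random sampling \sep approximation scheme
\end{keyword}

\end{frontmatter}

\section{Introduction}

In interval scheduling, each of $n$ jobs occupies a prescribed interval of time, and a set of jobs fits on $k$ identical machines exactly when no more than $k$ of them overlap. M\"akinen et al.~\cite{MSTV} introduced the variant called \emph{interval scheduling maximizing minimum coverage}. Here the value of a schedule is the number of machines working at its least busy moment. We write $\OPT$ for the best possible value.

M\"akinen et al.\ reduced the problem to $O(\log k)$ max-flow computations on networks of size $O(n)$, and obtained the exact bounds $O(n^2\log k/\log n)$ and $O(nk\log k)$. They also gave a $k/\lfloor k/2\rfloor$-approximation in time $O(n\log n)$, which is exact when $\OPT\le\lfloor k/2\rfloor$. General flow algorithms have improved greatly since then. With the almost-linear algorithms~\cite{CKLPPS,vdB}, the same reduction takes deterministic time $n^{1+o(1)}$. With the algorithm in the recent preprint of Wice~\cite{Wice}, it takes expected time $n\log^{O(1)}n$. The exponent is not specified there; the analysis counts $O(\log^2 n)$ calls to a subroutine that carries further logarithmic factors. As far as we know, these two bounds and $O(nk\log k)$ are the best available, for exact solutions as well as for approximations arbitrarily close to the optimum.

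In this paper we take the \emph{gap} $g=\max\{1,k-\OPT\}$ into account. All our bounds are for sorted endpoints on a word RAM. Our main result is an exact Las Vegas algorithm, which is not told $g$, with expected time
\[
O\Big(n\cdot\frac kg\cdot\log^2\frac{2k}{g}\cdot\log 2g\Big).
\]
If $\OPT\le(1-\eps)k$ for a fixed $\eps>0$, this is $O(n\log k)$. It thus saves a factor $k$ over the bound $O(nk\log k)$, and replaces the factor $\log^{O(1)}n$ of general max-flow by a single $\log k$. The same technique gives a randomized approximation scheme that works on \emph{all} instances, in expected time $O(n)$ for each fixed accuracy. When the gap is constant, our best exact bound is $O(nk)$, and there the general flow algorithms remain faster for large $k$.

Splitting a network at random and finding flow in each part is an idea of Karger~\cite{Karger}. Sampling the residual network more densely as the remaining flow decreases is due to Karger and Levine~\cite{KL}. Both concern undirected graphs, and extensions to directed graphs use cuts that are balanced or are made so by reweighting~\cite{CCPS,Li}. We use the order of the line instead. It limits the number of cuts of small capacity, and it lets us search a sample without reading all of it. The second point is what removes the usual factor $\log n$ of sampling.

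Sec.~\ref{sec:problem} recalls the application and fixes the problem and the model. Sec.~\ref{sec:flow} describes the flow network and gives the $O(nk)$ bound. Sec.~\ref{sec:search} develops the search for an augmenting path. Sec.~\ref{sec:exact} proves the main result (Corollary~\ref{cor:main}) and a deterministic version that takes time $O(n\log^2n\log k)$ when $g=\Omega(k)$. Sec.~\ref{sec:approx} contains the approximation scheme.

\section{Read pruning and the coverage gap\label{sec:problem}}

The problem comes from haplotype phasing, where the intervals are DNA reads aligned to a reference genome. The phasing algorithm of Patterson et al.~\cite{WhatsHap} takes time exponential in the largest number of reads over one position. Reads must therefore be discarded until this number is at most $k$, while no position should be left with too few of them~\cite{MSTV}.

Let $S$ be a collection of $n$ intervals $[s_i,f_i)$ with $s_i<f_i$, and put $s=\min_i s_i$ and $f=\max_i f_i$. For $T\subseteq S$, the \emph{coverage} of a point is the number of intervals of $T$ containing it. We denote its maximum and minimum over $[s,f)$ by $\maxcov(T)$ and $\mincov(T)$.

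\begin{framed}
\begin{problem}[Interval scheduling maximizing minimum coverage]\label{prob:opt}\ \newline
{\rm\textbf{INPUT.}} A collection $S$ of $n$ intervals and an integer $k\ge1$.\\
{\rm\textbf{TASK.}} Among all $T\subseteq S$ with $\maxcov(T)\le k$, find one with the largest $\mincov(T)$.
\end{problem}
\end{framed}

We assume $k\le n$, since otherwise $S$ itself is optimal. We put $d^*=k-\OPT$, so that $g=\max\{1,d^*\}$.

The endpoints are given in sorted order, as is also needed for the $O(nk\log k)$ bound of~\cite{MSTV}. Otherwise $O(n\log n)$ must be added for sorting. The model is a word RAM with $\Theta(\log n)$-bit words that can draw a uniform integer from a given range in constant time. Logarithms are binary. Throughout,
\[
M=2n+1,\qquad \ell=\lceil\log M\rceil,\qquad \gamma=256.
\]

\section{The flow network\label{sec:flow}}

We solve Problem~\ref{prob:opt} together with its decision version.

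\begin{framed}
\begin{problem}[Interval scheduling with bounded coverage]\label{prob:dec}\ \newline
{\rm\textbf{INPUT.}} An instance $(S,k)$ of Problem~\ref{prob:opt} and an integer $t$ with $0\le t\le k$.\\
{\rm\textbf{TASK.}} Output $T\subseteq S$ with $\maxcov(T)\le k$ and $\mincov(T)\ge t$, or report that none exists.
\end{problem}
\end{framed}

The network of~\cite{MSTV} has a backbone path of capacity $k-t$ through the endpoints, and one unit arc for each interval. We use this network, except that coinciding endpoints get separate vertices and the backbone capacity $d$ may grow during the algorithm.

Number the endpoints $1,\dots,2n$ from left to right, placing right endpoints before left endpoints in a tie. Add a vertex $0$ with coordinate $s$ and a vertex $M$ with coordinate $f$. \emph{Link} $i$ joins the vertices $i$ and $i+1$. It is \emph{proper} if their coordinates differ. For $T\subseteq S$, let $c_T(i)$ count the intervals of $T$ whose left vertex is at most $i$ and whose right vertex is greater than $i$. On a proper link this is the coverage between the two coordinates.

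A \emph{state} is a triple $(T,v,d)$, with $T\subseteq S$ and integers $v,d\ge0$, such that
\[
\f(i):=v-c_T(i)\quad\text{lies in }[0,d]\text{ for every proper link }i.
\]
Here $v$ is the flow value and $\f$ is the flow on the backbone. Thus $(T,k,d)$ is a state exactly when $\maxcov(T)\le k$ and $\mincov(T)\ge k-d$, and $d^*$ is the least $d$ for which such a state exists. Along a group of tied endpoints $c_T$ first falls and then rises. Hence in a state $c_T(i)\le v$ holds for all links, proper or not.

Each interval gives a \emph{chord} between its two vertices, directed leftwards if the interval is in $T$ and rightwards otherwise. Let $X$ be a set of vertices. We write $\out(X)$ for the number of chords leaving $X$, and $a(X)$ for the number of intervals of $S$ with left vertex in $X$ and right vertex outside. Link $i$ is an \emph{exit} of $X$ if $i\in X$ and $i+1\notin X$, and an \emph{entry} if $i\notin X$ and $i+1\in X$. The number of exits is $r(X)$. We call $X$ a \emph{cut} if $0\in X$, $M\notin X$, and all its exits and entries are proper. Its capacity is $\capa_d(X)=a(X)+r(X)\,d$.

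\begin{lemma}\label{lem:cut}
In every state, each vertex set $X$ containing $0$ satisfies
\begin{equation}\label{eq:out}
\out(X)=a(X)+\sum_{i\text{ exit}}\f(i)-\sum_{i\text{ entry}}\f(i)-
\begin{cases}v&\text{if }M\notin X,\\0&\text{if }M\in X.\end{cases}
\end{equation}
Moreover, $\capa_{d^*}(X)\ge k$ for every cut $X$.
\end{lemma}

\begin{proof}
We have $a(X)-\out(X)=\sum_{\text{exits}}c_T(i)-\sum_{\text{entries}}c_T(i)$. Indeed, an interval of $T$ contributes $1$ to both sides if only its left vertex is in $X$, and $-1$ if only its right vertex is. Every other interval contributes $0$. Now substitute $c_T=v-\f$. There is one more exit than there are entries if $M\notin X$, and equally many otherwise, which gives~\eqref{eq:out}. For a cut and a state $(T,k,d^*)$, equation~\eqref{eq:out} gives $0\le\out(X)\le\capa_{d^*}(X)-k$.
\end{proof}

We increase $v$ in two ways. To \emph{raise by $D$} is to replace $(T,v,d)$ by $(T,v+D,d+D)$, which is again a state. To \emph{augment} along a simple path from $0$ to $M$, made of links and chords, is to reverse its chords, updating $T$ accordingly, and to add $1$ to $v$. Such a path leaves $\{0,\dots,i\}$ once more than it enters it. Therefore $\f(i)$ increases by $1$ if the path traverses link $i$ rightwards, decreases by $1$ if it traverses it leftwards, and is otherwise unchanged.

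Link $i$ is \emph{$D$-open rightwards} if it is not proper or $\f(i)\le d-D$. It is \emph{$D$-open leftwards} if it is not proper or $\f(i)\ge D$. If $D$ successive augmentations use links only in directions that were $D$-open at the outset, then the result is a state.

A \emph{plain step}, applied to a state with $v<k$, searches from $0$ along chords and $1$-open links in time $O(n)$. If it reaches $M$, it augments. Otherwise it raises by $1$. In the second case the reached set $X$ is a cut with $\out(X)=0$, with $\f=d$ on its exits and $\f=0$ on its entries. By Lemma~\ref{lem:cut}, $\capa_d(X)=v<k\le\capa_{d^*}(X)$. Hence
\begin{equation}\label{eq:plain}
\text{a plain step raises only when }d<d^*.
\end{equation}
So $k$ plain steps turn the state $(\emptyset,0,d_0)$ into a state $(T,k,\max\{d_0,d^*\})$. Taking $d_0=0$ or $d_0=k-t$ gives the following. For Problem~\ref{prob:dec} the bound is already in~\cite{MSTV}.

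\begin{theorem}\label{thm:plain}
Problems~\ref{prob:opt} and~\ref{prob:dec} can be solved deterministically in time $O(nk)$.
\end{theorem}

The case $d^*=0$ is a flow problem on arbitrary acyclic digraphs. Take such a digraph, numbered topologically with the source first and the sink last, and read its arcs as intervals. Then $\OPT=k$ exactly when there are $k$ arc-disjoint paths from the source to the sink. The structure used below appears only when the backbone has substantial capacity.

\section{Finding an augmenting path quickly\label{sec:search}}

This section treats the search on its own. Fix an integer $R$ with $1\le R\le n$, which will be about $k/d$, and put
\[
\omega=16R,\qquad L=3\lceil\log\omega\rceil=O(\log 2R).
\]
We use lookup tables that are built once, in time $O(n)$.

A \emph{strip} has vertices $0,\dots,m$, where $1\le m\le M$. Consecutive vertices are joined by links, each of which is declared open or not in each direction. A strip also has directed chords, no two of which share a vertex. A \emph{path} in a strip is a simple path from $0$ to $m$ along chords and open links. A vertex set is \emph{closed} if it contains $0$ and no link is open from it to its complement.

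Let $X$ be closed, with $m\notin X$. The vertices split into maximal ranges inside $X$, called \emph{runs}, and maximal ranges outside $X$, called \emph{holes}. These alternate, and there are $r(X)$ of each. Put $\rho=\min\{r(X),\omega\}$. The leftmost $\rho$ runs and $\rho$ holes form the \emph{window}. A chord is \emph{useful} if it goes from a window run to a window hole. The strip is \emph{$\delta$-rich} if every such $X$ has at least $12\rho\delta$ useful chords.

We will find a path in a $\delta$-rich strip in time roughly $m/\delta$. For this we need range searching on small point sets. The next lemma is the standard range tree of large degree; we include the proof to have the exact bounds.

\begin{lemma}\label{lem:range}
Let $P\subseteq\{0,\dots,M\}^2$ consist of at most $\min\{B,M+1\}$ points, each active or inactive, and let $h=1+\log B/\log\ell$. After preprocessing in expected time $O(1+|P|h^2)$, each of the following takes time $O(h^2)$: changing the status of a point, and finding an active point in a given axis-parallel rectangle or reporting that there is none.
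\end{lemma}

\begin{proof}
We use two known structures. A set of $b$ integers of $w$ bits supports insertion and rank queries in time $O(1+\log b/\log w)$, where $w$ is the word size~\cite{PT}. A static dictionary with constant lookup time can be built in expected linear time~\cite{FKS}. The first lets us replace coordinates by ranks in time $O(h)$, both for points and for queries.

Write the ranks as strings of a common length in base $\beta=\max\{2,\lfloor\sqrt{\ell/2}\rfloor\}$. Since $\ell\le\beta^5$, this length is $O(h)$. The dictionary has a record for each pair $(\sigma,\tau)$ of prefixes of the two ranks of a point. The record holds a doubly linked list of the active points with these prefixes. If both prefixes are proper, it also holds a $\beta\times\beta$ bit matrix, whose entry $(x,y)$ tells whether $(\sigma x,\tau y)$ has a nonempty list. A matrix fits in $O(1)$ words. Each point belongs to $O(h^2)$ records, which gives the bounds for preprocessing and updates.

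A range of ranks is a union of $O(h)$ sets of the form ``all strings beginning with $\sigma x$ for some digit $x\in[x_1,x_2]$''. A rectangle therefore reduces to $O(h^2)$ contiguous submatrices. We find a set bit in such a submatrix in constant time, using a table of the $O(\beta^4)$ masks and a table of lowest set bits of size $2^{\beta^2}=O(\sqrt n)$. A set bit identifies a nonempty list of active points inside the rectangle.
\end{proof}

\begin{lemma}\label{lem:search}
Let $\delta$ be an integer with $1\le\delta\le\ell$. A strip can be preprocessed in expected time $O(mL^2)$ so as to support the following operations.
\begin{enumerate}
\item[(a)] Reverse a chord, in time $O(L^2)$.
\item[(b)] Make an \emph{attempt}, in time $O((m/\delta+1)L^2)$. An attempt either gives up or returns the chords of a path with at most $m/\delta$ chords. If the strip is currently $\delta$-rich, it returns a path with probability at least $1/2$.
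\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Preprocessing.} By two scans, compute for each vertex $u$ the range $\reach(u)$ of vertices reachable from $u$ along open links. Divide the vertices into \emph{cells} of $\delta$ consecutive vertices, and also into \emph{blocks} of $B=2^L\delta\ell^3$ consecutive vertices. The last cell and block may be shorter. Each chord gives two points (head, tail), one for each orientation, and the point of its current orientation is active. For each block, store the points whose head lies in it as in Lemma~\ref{lem:range}. Since $\delta\le\ell$, we have $h=O(L)$. This gives the preprocessing time and~(a).

\emph{Growing a closed set.} An attempt starts with $X=\reach(0)$ and enlarges $X$ until $m\in X$. The \emph{depth} of a vertex $u\notin X$ is $\min_{x\in X}|u-x|$. A vertex has \emph{scale} $j\ge0$ if its depth lies in $[2^j\delta,2^{j+1}\delta)$, and a chord has the scale of its head. No scale exceeds $\ell$.

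The set grows by \emph{accepting} a chord whose tail is in $X$ and whose head $u$ lies in a window hole at depth at least $\delta$. We then add to $X$ the intersection of $\reach(u)$ with that hole, which we call a \emph{piece}. The set $X$ stays closed. The heads of the chords accepted at scale $j$ are at distance at least $2^j\delta$ from each other and from $0$. Therefore
\begin{equation}\label{eq:pack}
\text{at most }m/(2^j\delta)\text{ chords are accepted at scale }j.
\end{equation}
For the same reason, at most $m/\delta$ chords are accepted in all.

We keep the holes in a doubly linked list, with a pointer to the last window hole. We also keep the window holes in an unordered array. An acceptance replaces one window hole by at most two holes, so these structures are updated in constant time. For each cell we count its vertices in $X$, and we call the cell \emph{full} if it is contained in $X$. Since the pieces are disjoint ranges, all this bookkeeping takes time $O(m/\delta+1)$.

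Regard $\reach(0)$ as the first piece. Every vertex of a later piece can be reached inside it from the head of its chord, and the tail of that chord lies in an earlier piece. Once $m\in X$, one backward pass over the pieces therefore recovers a path.

\emph{Finding chords to accept.} We use two procedures.
\begin{itemize}
\item A \emph{probe} chooses uniformly a window hole, one of its two ends, a scale $j\in\{0,\dots,L-1\}$, and an integer $y\in[2^j\delta,2^{j+1}\delta)$. Let $u$ be the $y$-th vertex of the hole from the chosen end, if there is one. If $u$ has depth $y$ and is the head of a chord whose tail lies in a full cell, that chord is accepted. A probe takes constant time.
\item A \emph{$j$-query}, for $L\le j\le\ell$, accepts a useful chord of scale $j$ if one exists. The vertices of scale $j$ in window holes form at most $2\omega$ ranges, each of length at most $2^j\delta$. We split these at block boundaries and make one rectangle query for each part and each window run. As $\omega^2L^2=O(2^L)$, the time is
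\[
O\big(\omega^2L^2(1+2^j\delta/B)\big)=O(2^L+2^j/\ell^3).
\]
\end{itemize}
Put $\pi_j=(j-L+1)^2/2^j$ for $L\le j\le\ell$. Then $\sum_j\pi_j\le12\cdot2^{-L}\le1/2$. In each \emph{iteration} we make a probe with probability $1/2$, make a $j$-query with probability $\pi_j$, and otherwise do nothing. The choice is made with a table of size $2^\ell$. Apart from the bookkeeping, an iteration has expected cost
\[
O\Big(1+2^L\sum_{j}\pi_j+\ell^{-3}\sum_{j=L}^{\ell}(j-L+1)^2\Big)=O(1).
\]

\emph{The number of iterations.} For the analysis, give an acceptance at scale $j$ the reward $L2^j$ if $j<L$, and the reward $1/\pi_j$ if $j\ge L$. By~\eqref{eq:pack}, the total reward never exceeds
\[
\frac m\delta\Big(L^2+\sum_{i\ge1}\frac1{i^2}\Big)\le\frac m\delta(L^2+2).
\]
Suppose that the strip is $\delta$-rich and $m\notin X$. At most $2\rho\delta$ useful chords have a head of depth less than $\delta$. At most $2\rho\delta$ have their tail in a cell that is not full, because a run meets at most two such cells. Call the other useful chords \emph{good}. There are at least $8\rho\delta$ of them.

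If some good chord has scale $j\ge L$, then a $j$-query succeeds, so the next iteration has expected reward at least $1$. Otherwise all good chords have scale below $L$. A probe accepts a given good chord of scale $j$ with probability at least $1/(2\rho L2^j\delta)$. Each good chord thus contributes at least $1/(4\rho\delta)$ to the expected reward of the iteration, for a total of at least $2$.

So every iteration has expected reward at least $1$, conditionally on the past. The expected number of iterations is then at most $(m/\delta)(L^2+2)$, and the expected time is at most $C(m/\delta+1)L^2$ for an absolute constant $C$. We give up after twice this time. Markov's inequality completes the proof of~(b).
\end{proof}

\section{The exact algorithm\label{sec:exact}}

We now send $D$ units of flow at a cost per interval that depends only on $R$. A random partition of the intervals produces strips that are $\delta$-rich for $\delta=\min\{D,\ell\}$. Each strip supplies up to $\delta$ paths, and the factor $1/\delta$ in Lemma~\ref{lem:search} pays for them. We call this procedure a \emph{phase}.

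\begin{lemma}\label{lem:phase}
Let $(T,v,d)$ be a state, and let $D,R\in\{1,\dots,n\}$ satisfy $\gamma D\le d$ and $v\le Rd$. In expected time $O(n\log^2 2R)$, a phase either returns a state $(T',v+D,d)$ or fails and leaves the state unchanged. If
\begin{equation}\label{eq:slack}
\capa_d(X)-v\ge\gamma\,r(X)\,D\qquad\text{for every cut }X,
\end{equation}
then it fails with probability at most $e^{-D}+M^{-4}$.
\end{lemma}

\begin{proof}
\emph{The procedure.} Let $H$ be the strip on $0,\dots,M$ with the current chords, in which open means $D$-open. Put $\delta=\min\{D,\ell\}$, $q=\lceil D/\delta\rceil$ and $p=1/q$. Then $q\delta\le2D$, so $pD\ge\delta/2$ and $pd\ge128\delta$.

Assign each chord independently and uniformly to one of $q$ classes. Class $c$ defines a strip $H_c$. Its vertices are $0$, $M$ and the ends of its chords, renumbered in order as $0,\dots,m_c$. A link of $H_c$ is open in a direction if all the links of $H$ that it spans are. With prefix counts of the links that are not open, all these strips are built in time $O(n)$.

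Give the classes quotas of at most $\delta$ each, with sum $D$. In each $H_c$, make attempts until its quota of paths has been found, reversing the chords of each path before the next attempt. Fail if $16\delta$ attempts do not suffice for some class. By Lemma~\ref{lem:search}, the expected time is $O(\sum_c(m_c+\delta)L^2)=O(nL^2)$.

A path of $H_c$ expands to a path of $H$, and different classes share no chord. If the phase does not fail, we have therefore made $D$ successive augmentations along links that were $D$-open at the outset. The final orientations describe a state $(T',v+D,d)$.

\emph{Closed sets of $H$.} Assume~\eqref{eq:slack} from now on. Let $W$ be closed in $H$, with $r\ge1$ exits. Its exits are proper with $\f>d-D$, and its entries are proper with $\f<D$. In particular, $W$ is a cut if $M\notin W$. By~\eqref{eq:out} and~\eqref{eq:slack},
\begin{equation}\label{eq:closed}
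\out(W)\ge
\begin{cases}
(\gamma-2)rD\ge\gamma rD/2&\text{if }M\notin W,\\
r(d-2D)\ge rd/2&\text{if }M\in W.
\end{cases}
\end{equation}
In both cases $p\cdot\out(W)\ge64r\delta$. Also, a suffix $Z=\{i+1,\dots,M\}$ has $\out(Z)=c_T(i)\le v\le Rd$.

Call the partition \emph{fair} if every class receives
\begin{enumerate}
\item[(i)] at least $p\cdot\out(W)/2$ of the chords leaving $W$, for every closed $W$, and
\item[(ii)] at most $2pRd=p\omega d/8$ of the chords leaving $Z$, for every suffix $Z$.
\end{enumerate}
For $q=1$ the partition is fair. If $q>1$, then $\delta=\ell$, and we use the Chernoff bounds $\Pr[Y\le\mu/2]\le e^{-\mu/8}$ and $\Pr[Y\ge2U]\le e^{-U/3}$ for a binomial variable $Y$ of mean $\mu\le U$. For one class and one $W$ with $r$ exits, (i) fails with probability at most $e^{-8r\ell}\le M^{-8r}$. There are at most $M^{2r}$ such sets, since each is determined by its $2r-1$ or $2r$ exits and entries. For one class and one suffix, (ii) fails with probability at most $e^{-42\ell}\le M^{-42}$. So the partition is unfair with probability at most
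\[
q\Big(\sum_{r\ge1}M^{-6r}+M^{-41}\Big)\le3qM^{-6}.
\]

\emph{Richness.} We claim that under a fair partition, each $H_c$ is $\delta$-rich at every attempt. Write $\out_c$ for the number of leaving chords in $H_c$. We need two observations.

First, a closed set of $H_c$ extends to a closed set of $H$ with the same number of exits. If two consecutive vertices of $H_c$ lie on the same side, put all vertices between them on that side. If they lie on different sides, change sides at a link of $H$ that is not open in the outward direction. Such a link exists by the definition of $H_c$. Thus~\eqref{eq:closed} and~(i) apply to the closed sets of $H_c$, and (ii) applies to its suffixes.

Second, let $Y$ be any vertex set with $b$ exits and entries in total. The numbers of times a path leaves and enters $Y$ differ by at most $1$, and at most $b$ of these crossings use links. Hence reversing the chords of a path changes $\out_c(Y)$ by at most $b+1$. Fewer than $\delta$ paths of $H_c$ are reversed before any attempt.

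Now let $X$ be closed in $H_c$, with $m_c\notin X$ and $r$ exits. Suppose that $r\le\omega$. Then every chord leaving $X$ is useful. Initially $\out_c(X)\ge32r\delta$, so at any attempt $\out_c(X)\ge32r\delta-2r\delta\ge12r\delta$.

Suppose instead that $r>\omega$. Let $W$ be the complement of the window holes, and let $Z$ consist of all vertices to the right of the window. Then $W$ is closed, contains $m_c$, and has $\omega$ exits. A chord leaving $W$ either is useful or leaves $Z$. So there are at least $\out_c(W)-\out_c(Z)$ useful chords. Initially,
\[
\out_c(W)-\out_c(Z)\ge\frac{p\omega d}{4}-\frac{p\omega d}{8}\ge16\omega\delta.
\]
Each path changes this difference by at most $(2\omega+1)+2\le4\omega$, so it remains at least $12\omega\delta$. This proves the claim.

\emph{The failure probability.} Under a fair partition, each attempt succeeds with probability at least $1/2$, conditionally on the earlier ones. By Hoeffding's inequality, a class misses its quota with probability at most $\exp(-2(7\delta)^2/(16\delta))\le e^{-6\delta}$. If $q=1$, then $\delta=D$ and this is at most $e^{-D}$. If $q>1$, the total failure probability is at most $3qM^{-6}+qe^{-6\ell}\le4nM^{-6}\le M^{-4}$.
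\end{proof}

A phase may fail because $d$ is too small, or just by chance. The next algorithm raises $d$ after every failure, and finds out at the end whether this was justified.

\begin{theorem}\label{thm:dec}
Given an integer $d_0$ with $1\le d_0\le k$, a Las Vegas algorithm computes a state $(T,k,\max\{d_0,d^*\})$ in expected time
\[
O\Big(n\cdot\frac{k}{d_0}\cdot\log^2\frac{2k}{d_0}\cdot\log 2d_0\Big).
\]
In particular, Problem~\ref{prob:dec} with $t<k$ is solvable within this bound for $d_0=k-t$.
\end{theorem}

\begin{proof}
Put $R=\lceil k/d_0\rceil$ and $\lambda=\lceil\ln(16\gamma R)\rceil$. A \emph{trial} starts from $(\emptyset,0,d_0)$ and repeats the following while $v<k$.
\begin{enumerate}
\item Let $\Delta=k-v$ and $D=\lfloor\Delta/(2\gamma R)\rfloor$.
\item If $D<\lambda$, make a plain step.
\item Otherwise run a phase with parameters $D$ and $R$. If it fails, raise by $D$.
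\end{enumerate}
The parameters are admissible for Lemma~\ref{lem:phase}, because $\gamma D\le k/(2R)\le d_0\le d$ and $v<k\le Rd$. A trial is \emph{certified} if it never raises, or if its last raise is made by a plain step. We make independent trials until one is certified.

\emph{Correctness.} A trial ends in a state $(T,k,d)$, so $d\ge\max\{d_0,d^*\}$. If it is certified, then either $d=d_0$, or $d\le d^*$ by~\eqref{eq:plain}. Hence $d=\max\{d_0,d^*\}$. The answer to Problem~\ref{prob:dec} is positive exactly when $d=d_0$.

\emph{The cost of a trial.} Step 3 lowers $\Delta$ by $D$, whether or not the phase fails. While $2^i\le D<2^{i+1}$ we have $\Delta<2^{i+2}\gamma R$, so there are at most $4\gamma R$ such phases. Since $D\le d_0$, there are $O(R\log 2d_0)$ phases in all. Plain steps occur only when $\Delta<2\gamma R\lambda$, so there are $O(R\log 2R)$ of them. A trial thus takes expected time $O(nR\log^2(2R)\log 2d_0)$.

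\emph{The number of trials.} We first show that~\eqref{eq:slack} holds at any phase with $d+D\ge d^*$. Let $X$ be a cut with $r$ exits. If $r\le R$, then Lemma~\ref{lem:cut} gives $\capa_d(X)\ge k-rD$, so
\[
\capa_d(X)-v\ge\Delta-rD\ge2\gamma RD-rD\ge\gamma rD.
\]
If $r>R$, then $\capa_d(X)\ge rd\ge rk/R$, so
\[
\capa_d(X)-v\ge\frac rR(k-v)\ge2\gamma rD.
\]

Suppose that a trial is not certified. Its last raise follows a failed phase and produces the final value of $d$, which is at least $d^*$. That phase therefore failed although~\eqref{eq:slack} held. A trial has at most $k$ phases, and at most $2\gamma R$ for each value of $D$. By Lemma~\ref{lem:phase}, the probability of such a failure is at most
\[
\sum_{D\ge\lambda}2\gamma Re^{-D}+kM^{-4}\le4\gamma Re^{-\lambda}+\frac14\le\frac12.
\]
So the expected number of trials is at most $2$.
\end{proof}

Since Theorem~\ref{thm:dec} finds $d^*$ itself whenever $d_0\le d^*$, it is enough to halve $d_0$ repeatedly. No binary search is needed.

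\begin{corollary}\label{cor:main}
Problem~\ref{prob:opt} can be solved exactly by a Las Vegas algorithm in expected time
\[
O\Big(n\cdot\frac kg\cdot\log^2\frac{2k}{g}\cdot\log 2g\Big),\qquad g=\max\{1,k-\OPT\}.
\]
For every fixed $\eps>0$, this is $O(n\log 2k)$ on the instances with $\OPT\le(1-\eps)k$.
\end{corollary}

\begin{proof}
For $i=1,2,\dots$, apply Theorem~\ref{thm:dec} with $d_0=\lfloor k/2^i\rfloor$. Stop when the returned $d$ exceeds $d_0$, for then $d=d^*$. If $d_0$ reaches $0$, use Theorem~\ref{thm:plain} instead. This happens only if $g=1$, and then $O(nk)$ is within the claimed bound.

Call $i$ is made only if $\lfloor k/2^{i-1}\rfloor\ge g$, so $i\le J:=\lfloor\log(2k/g)\rfloor$. As $J\ge\log(k/g)$, in call $i$ we have $\log 2d_0\le\log 2g+J-i$. The total expected time of the calls is
\[
O\Big(nJ^2\sum_{i\le J}2^i(\log 2g+J-i)\Big)=O(n\,2^JJ^2\log 2g).\qedhere
\]
\end{proof}

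Randomness can be avoided at the price of two factors $\log n$ and a larger power of $k/g$. For $g=\Omega(k)$, the result is a polylogarithmic overhead in place of the $n^{o(1)}$ of deterministic max-flow.

\begin{theorem}\label{thm:det}
Problem~\ref{prob:opt} can be solved deterministically in time $O(n(k/g)^3\log^2n\log 2g)$.
\end{theorem}

\begin{proof}
Run each phase with a single class and $\delta=D$. The richness argument of Lemma~\ref{lem:phase} uses only fairness and $pD\ge\delta/2$, and both hold for $p=1$. So under~\eqref{eq:slack}, the strip $H$ is $D$-rich before each of the $D$ searches.

Store both orientations of all chords in one two-dimensional range tree~\cite[Chapter 5]{BCKO}, with a count of active points at each node of the secondary trees. It is built in time $O(n\log n)$ and supports the operations of Lemma~\ref{lem:range} in time $O(\log^2n)$. Grow $X$ as in Lemma~\ref{lem:search}. To find a chord to accept, query each window run against the range of vertices of depth at least $D$ in each window hole. If no chord is found, the phase fails. This cannot happen in a $D$-rich strip, where at least $10\rho D$ chords qualify.

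A search accepts at most $M/D$ chords, at a cost of $O(R^2\log^2n)$ each. So a phase takes time $O(nR^2\log^2n)$, and it never fails under~\eqref{eq:slack}. In Theorem~\ref{thm:dec}, the first trial is then certified and takes time $O(nR^3\log^2n\log 2d_0)$. Summing as in Corollary~\ref{cor:main} gives the bound.
\end{proof}

\section{A randomized linear-time approximation scheme\label{sec:approx}}

For an approximate solution we may give the backbone extra capacity of about $\eps k$, whatever the gap of the instance. All phases can then use the same $D$, and the factor $\log 2g$ disappears. To turn the resulting additive error into a relative one, we use the observation behind the approximation algorithm of~\cite{MSTV}.

\begin{lemma}[cf.\ {\cite{MSTV}}]\label{lem:half}
$\OPT\ge\min\{\mincov(S),\lfloor k/2\rfloor\}$.
\end{lemma}

\begin{proof}
Let $t$ be the right-hand side, and let $T$ be inclusion-minimal with $\mincov(T)\ge t$. Every interval of $T$ contains a point of coverage exactly $t$; choose one for each. Suppose that a point $x$ has coverage above $2t$. Then more than $t$ of the intervals containing $x$ have their chosen points on the same side of $x$. The nearest of these points lies in all those intervals, a contradiction. So $\maxcov(T)\le2t\le k$.
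\end{proof}

\begin{theorem}\label{thm:approx}
For every instance of Problem~\ref{prob:opt} and every $\eps\in(0,1)$, one can compute in expected time $O\big(\frac n\eps\log^2\frac2\eps\big)$ a set $T\subseteq S$ that always satisfies $\maxcov(T)\le k$, and that satisfies $\mincov(T)\ge(1-\eps)\OPT$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
If $\mincov(S)=0$, return $\emptyset$. If $k=1$, use Theorem~\ref{thm:plain}. Otherwise replace $k$ by $\min\{k,2\,\mincov(S)\}$. By Lemma~\ref{lem:half} and $\OPT\le\mincov(S)$, this leaves $\OPT$ unchanged, and now $\OPT\ge\lfloor k/2\rfloor\ge k/3$. Put
\[
D=\Big\lfloor\frac{\eps k}{3(\gamma+2)}\Big\rfloor,\qquad\kappa=\frac{6(\gamma+2)}{\eps}.
\]
If $D<\ln(4\kappa)$, then $k=O(\frac1\eps\log\frac2\eps)$, and Theorem~\ref{thm:plain} solves the instance exactly within the claimed time. Otherwise $D\ge1$ and $k/D\le\kappa$.

Start from the state $(\emptyset,0,\gamma D)$. Run $\lfloor k/D\rfloor$ phases with parameters $D$ and $R=\lceil k/(\gamma D)\rceil=O(1/\eps)$, raising by $D$ after each failure. Finally raise by $k-v<D$. Throughout, $\gamma D\le d$ and $v\le k\le Rd$, so Lemma~\ref{lem:phase} applies and gives the time bound. The outcome is a state $(T,k,d)$, so $\maxcov(T)\le k$.

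Whenever $d\ge d^*+\gamma D$, Lemma~\ref{lem:cut} gives $\capa_d(X)\ge k+\gamma\,r(X)D$ for every cut $X$, so~\eqref{eq:slack} holds. The probability that some phase fails in this situation is at most $\kappa e^{-D}+kM^{-4}\le1/2$. If none does, then $d\le d^*+(\gamma+1)D$ before the final raise, and $d\le d^*+(\gamma+2)D$ after it. Therefore
\[
\mincov(T)\ge k-d\ge\OPT-\frac{\eps k}{3}\ge(1-\eps)\OPT.\qedhere
\]
\end{proof}

Taking the best of $b$ independent executions lowers the error probability to $2^{-b}$.

\end{document}
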